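# Worst Case Zero Curves of Probability-one Homotopies for Model Order Reduction

Claude

*Autonomous unpublished manuscript*

*A bounded, regular zero curve of a real homotopy for $H^2$ model reduction can pass through every stationary point of the intermediate problems.*

**Key Words**—Arc length; $H^2$ optimal model order reduction; lower bound; probability-one homotopy; turning point.

**Abstract**—Transversality and boundedness make a probability-one homotopy converge, but do not say how soon. This paper determines the worst case for the real homotopy that deforms a realization $(A,B,C)$ linearly while following a stationary $H^2$ reduced model. A single-input single-output plant of order $n$ with simple poles is known to have at most $D(n,r)=\sum_{j=0}^r\binom{n-r-1+j}{j}2^j$ stationary models of order $r<n$. Given a box of positive diagonal start systems with separated poles, we construct an explicit plant of polynomial bit size with the following property. For every $r$ and every start in the box, each zero curve joining start to target crosses almost the whole range of the homotopy parameter exactly $D(n,r)$ times. No curve can cross more often. When $A$ is held fixed, the same extreme behavior is obtained for $r=n-1$.

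## 1. INTRODUCTION

The $H^2$ optimal model reduction problem is nonconvex and can have many stationary points. Homotopy algorithms seek one of them by deforming an easy problem into the given one and tracking a single real curve ((Žigić *et al.*, 1993), (Ge *et al.*, 1994)). Their convergence theory was developed by Wang, Bernstein and Watson (1996). They proved transversality for several homotopy maps, showed that the zero set can be unbounded, and reported that real curve tracking is nevertheless effective in practice. When all its hypotheses hold, that theory yields a curve of finite length, with no estimate of the length.

The alternative to tracking one curve is to enumerate all solutions. For single-input single-output (SISO) reduction from order $n$ to order $n-1$ there are at most $2^n-1$ (Hanzon *et al.*, 2007). For reduction to order $r$, the generic number of complex solutions was recently shown (Lagauw *et al.*, 2026) to be

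$$D(n,r)=\sum_{j=0}^{r}\binom{n-r-1+j}{j}2^j. \tag{1.1}$$

Complex homotopies that compute all of them are available (Plestenjak and Vermeersch, 2026).

Exponentially long paths are known for the simplex method (Klee and Minty, 1972), complementary pivoting (Murty, 1978), and fixed point homotopies (Goldberg *et al.*, 2013). The idea of forcing a path to retrace a smaller instance comes from the first two. In rational $H^2$ approximation, even Markov functions can have several best approximants (Baratchart *et al.*, 1999). We know of no earlier lower bound on the zero curves of model reduction homotopies.

The goal of this paper is to show that one real curve can be forced to carry out the entire enumeration. For the homotopy that interpolates $(A,B,C)$ linearly, the parameter $\lambda$ is made to travel between $\delta$ and $1-\delta$ exactly $D(n,r)$ times, which is the maximum possible. The curve then has at least $D(n,r)-1$ turning points, although the zero set is bounded and, with probability one, regular. For example, $D(20,5)=427007$, and $\max_r D(n,r)\ge 3^{n-1}/n$.

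The bound holds for all positive diagonal starts with separated poles in a box fixed before the plant is chosen, so drawing such a start at random does not help. For the homotopies with fixed $A$, whose transversality is studied in (Wang *et al.*, 1996), the sharp bound is proved for $r=n-1$. Starts computed from the plant, such as balanced truncation, are not covered.

Section 2 describes the stationary points. Section 3 defines the homotopy and proves the upper bound and convergence. Section 4 gives conditions that force turning points, and Section 5 constructs the plants. Conclusions are drawn in Section 6.

## 2. $H^2$ OPTIMAL MODEL ORDER REDUCTION

Let $G(s)=C(sI-A)^{-1}B$ be a real, asymptotically stable SISO transfer function. A reduced model of order $r$ is a quotient $f/q$ of coprime real polynomials, where $q$ is monic and Hurwitz of degree $r$ and $\deg f<r$. These models form a manifold $\mathcal S$ of dimension $2r$. A *stationary point* of $G$ is a critical point of $J=\|G-f/q\|_{H^2}^2$ on $\mathcal S$.

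**Theorem 2.1.** Let $G$ have order $n\ge r$ and monic denominator $d$.

(a) A model $f/q\in\mathcal S$ is stationary if and only if

$$G(s)-\frac{f(s)}{q(s)}=\frac{q(-s)^2g(s)}{d(s)q(s)} \tag{2.1}$$

for a polynomial $g$ of degree at most $n-r-1$ (with $g=0$ if $r=n$).

(b) If $r<n$ and $G$ has simple poles, there are at most $D(n,r)$ stationary points.

Part (a) is Walsh's theorem; see (Lagauw *et al.*, 2026, Theorem 2.2). By Corollary 3.9 and Theorem 3.10 of that paper, the square polynomial system expressing (2.1) has finitely many complex solutions when the poles are simple, and $D(n,r)$ solutions generically. Isolated solutions persist under perturbation, which gives (b).

The number (1.1) is the coefficient of $x^r$ in $(1-x)^{-1}(1-2x)^{-(n-r)}$. Using this description also for $r=0$ and $r=n$ gives

$$D(n,r)=D(n-1,r)+2D(n-1,r-1),\qquad D(n,0)=D(n,n)=1. \tag{2.2}$$

All plants constructed below are *relaxation systems*,

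$$G(s)=\sum_{i=1}^n\frac{w_i}{s+p_i},\qquad 0<p_1<\dots<p_n,\quad w_i>0. \tag{2.3}$$

Call a monic Hurwitz polynomial $q$ of degree $r$ *stationary for* $(p,w)$ if

$$\sum_{i=1}^n u_i\,\varphi(p_i)=0\quad\text{for all polynomials }\varphi\text{ of degree}<r,\qquad u_i\equiv\frac{w_i\,q(-p_i)}{q(p_i)^2}. \tag{2.4}$$

This orthogonality relation is classical; see (Baratchart *et al.*, 2001). The facts needed here are collected in the following lemma.

**Lemma 2.2.** Let $G$ be given by (2.3) and $1\le r\le n$. The map $f/q\mapsto q$ is a bijection from stationary points to stationary polynomials, and each stationary point is a relaxation system. If $r<n$, then $q=\prod_j(s+\sigma_j)$ with $p_1<\sigma_1<\dots<\sigma_r<p_n$.

*Proof.* For $r=n$, (2.4) says $q=d$ and (2.1) says $f/q=G$. Let $r<n$.

Suppose (2.4) holds and $q(-p)$ changes sign fewer than $r$ times in $(p_1,p_n)$. Let $\varphi$ have simple zeros exactly at these sign changes. The terms of (2.4) then have one sign, and at most $r<n$ of them vanish, a contradiction. This locates the $\sigma_j$.

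For any monic Hurwitz $q$ of degree $r$, define $g$ by

$$\frac{g(s)}{d(s)}=\sum_{i=1}^n\frac{u_i}{s+p_i}. \tag{2.5}$$

Expansion at infinity shows that (2.4) is equivalent to $\deg g\le n-r-1$. If (2.1) holds, multiplying by $q$ and taking residues at $-p_i$ shows that its $g$ is given by (2.5). Hence (2.4) holds, and $q$ determines $f$.

Conversely, assume (2.4). Then $f\equiv Gq-q(-s)^2g/d$ has no poles and is $O(s^{r-1})$, so it is a polynomial of degree less than $r$ satisfying (2.1). Let $\nu_j$ be the residue of $f/q$ at $-\sigma_j$ and put $\psi=(q/(s+\sigma_j))^2$. The function $\psi\cdot(G-f/q)/q(-s)^2=\psi g/(dq)$ is $O(s^{-2})$, so its residues sum to zero:

$$\sum_i \frac{w_i\,\psi(-p_i)}{q(p_i)^2}=\frac{\nu_j\,\psi(-\sigma_j)}{q(\sigma_j)^2}.$$

Thus every $\nu_j$ is positive, and $f$ and $q$ are coprime. Q. E. D.

## 3. PROBABILITY-ONE HOMOTOPIES THAT DEFORM THE PLANT

Given a plant $(A,B,C)$ and a start $(A_0,B_0,C_0)$, put

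$$(A(\lambda),B(\lambda),C(\lambda))=\lambda(A,B,C)+(1-\lambda)(A_0,B_0,C_0), \tag{3.1}$$

with $A(\lambda)$ asymptotically stable for $0\le\lambda\le1$. Let $G_\lambda$ be the corresponding transfer function. For $1\le r<n$, the *zero set* is

$$Z=\{(\lambda,f/q)\in[0,1]\times\mathcal S:\ f/q\text{ is stationary for }G_\lambda\}.$$

In input normal form coordinates this is the homotopy of (Ge *et al.*, 1994) and (Wang *et al.*, 1996, Section 5.2). The case $A_0=A$ gives the homotopies of Sections 4.2 and 4.3 of the latter paper, with the gramians evaluated for the deformed plant.

**Definition 3.1.** A *crossing* of $[\alpha,\omega]$ by a continuous path is a subpath on which $\lambda$ stays in $[\alpha,\omega]$ and moves from one endpoint to the other. A path crosses $m$ times if it has $m$ crossings whose parameter intervals have disjoint interiors. An *arc* is an injective path.

If there are $m$ crossings, then $\lambda$ reverses direction at least $m-1$ times. The path therefore has at least $m-1$ turning points and length at least $m(\omega-\alpha)$, whatever coordinates are used on $\mathcal S$.

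**Lemma 3.2.** Let $G_1$ have order $n$ and simple poles. An arc in $Z$ crosses no nondegenerate interval more than $D(n,r)$ times, and the total variation of $\lambda$ along it is at most $D(n,r)$.

*Proof.* For all but finitely many $\lambda$, $G_\lambda$ has order $n$ and simple poles. By Theorem 2.1(b), the arc takes each such value at most $D(n,r)$ times. This bounds the crossings. It also bounds the total variation, which is the integral of the number of preimages. Q. E. D.

Call (3.1) *positive* if $A(\lambda)=-\operatorname{diag}(p_i(\lambda))$ with $0<p_1(\lambda)<\dots<p_n(\lambda)$, the vectors $B$, $C$, $B_0$ are positive, and $C_0$ is nonnegative with at least $r$ positive entries. Write $p_i^0,b_i^0,c_i^0$ for the data at $\lambda=0$. The residues of $G_\lambda$ are $w_i(\lambda)=b_i(\lambda)c_i(\lambda)$. By Lemma 2.2, applied to the poles with nonzero residues, $Z$ is identified with the zero set of

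$$\rho(\lambda,q)=\left(\sum_{i=1}^n w_i(\lambda)\,p_i(\lambda)^k\,\frac{q(-p_i(\lambda))}{q(p_i(\lambda))^2}\right)_{k=0}^{r-1}.$$

**Theorem 3.3.** For a positive homotopy:

(1) $Z$ is compact and contains an arc $\gamma$ of finite length from $\lambda=0$ to $\lambda=1$;

(2) for almost all positive $B_0$, the other data being fixed, $D\rho$ has full rank on $Z$ for $0<\lambda<1$;

(3) if $C_0$ has exactly $r$ positive entries, then $G_0$ is the only zero at $\lambda=0$, and $D_q\rho$ is invertible there.

*Proof.* Choose $[a,b]\subset(0,\infty)$ containing every $p_i(\lambda)$, and let $\Delta=\{a\le\sigma_1\le\dots\le\sigma_r\le b\}$. Given $\lambda$ and $(\sigma_j)\in\Delta$, put $q=\prod(s+\sigma_j)$. Form the monic orthogonal polynomial of degree $r$ for the weights $w_i/q(p_i)^2$ at the nodes $p_i$. At least $r$ weights are positive, so its ordered zeros define a continuous map $[0,1]\times\Delta\to\Delta$. The fixed point set of this map is $Z$, which is therefore compact.

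For a continuous family of self-maps of a compact convex set, indexed by $[0,1]$, the fixed point set has a component meeting both $\lambda=0$ and $\lambda=1$ (Browder, 1960). Here that component is semialgebraic, so it contains a semialgebraic arc joining the two ends. This proves (1).

For $0<\lambda<1$, the vector $(u_i)$ in (2.4) is nonzero and is annihilated by $r$ Vandermonde rows. Hence $q(-p_i)\ne0$ for at least $r+1$ indices. The columns

$$\frac{\partial\rho}{\partial b_i^0}=(1-\lambda)\,c_i(\lambda)\,\frac{q(-p_i)}{q(p_i)^2}\,(1,p_i,\dots,p_i^{r-1})^T$$

thus span $\mathbf R^r$, and the parametrized Sard theorem (Chow *et al.*, 1978) gives (2).

In (3), $G_0$ has order $r$, so it is its own unique stationary point. There $q(-p_i)=0$ whenever $w_i\ne0$, and $D_q\rho$ is a product of two invertible Vandermonde matrices and a positive diagonal matrix. Q. E. D.

*Remark 3.3.1.* The models on $\gamma$ have distinct real poles, so they have Ly's form. In the symmetric diagonal realization both gramians equal $\big(\sqrt{\nu_i\nu_j}/(\sigma_i+\sigma_j)\big)$. This matrix is strictly totally positive and so has distinct eigenvalues (Gantmacher and Krein, 2002). The input normal form therefore also exists along all of $\gamma$.

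*Remark 3.3.2.* Some sign restriction on the start is necessary for convergence. Suppose $G_1$ is a relaxation system, while $G_0$ has order $r$, real simple poles, and a negative residue. No path in $Z$ then joins the two ends, because the Cauchy index is constant on components of $\mathcal S$ (Brockett, 1976).

## 4. FORCED TURNING POINTS

This section shows that suitable inequalities between poles and residues make a path obey the recurrence (2.2).

### 4.1. *Location of the fastest reduced pole*

Let $1\le r<n$ and let $q$ be stationary for $(p,w)$. Write

$$\sigma=\sigma_r,\qquad \beta_i=\frac{q(-p_i)}{q(p_i)}=\prod_{j=1}^r\frac{\sigma_j-p_i}{\sigma_j+p_i}.$$

Then $|\beta_i|\le1$ and $\beta_n\ne0$. Taking $\varphi(p)=q(p)/(p+\sigma)$ in (2.4) gives

$$\sum_{i=1}^n\frac{w_i\beta_i}{p_i+\sigma}=0. \tag{4.1}$$

Since $\deg(qg)<n$, (2.5) gives

$$\frac{q(s)g(s)}{d(s)}=\sum_{i=1}^n\frac{w_i\beta_i^2}{s+p_i}. \tag{4.2}$$

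The right side has nonzero imaginary part off the real axis. Thus $qg$ has only real zeros, and its degree is $n-1$. Let $z$ be the largest zero of $y\mapsto(qg)(-y)$. Both $z$ and $\sigma$ depend continuously on $(p,w,q)$.

The zeros of $(qg)(-y)$ with $y>p_{n-1}$ are those of

$$F(y)=\sum_{i=1}^n\frac{w_i\beta_i^2}{y-p_i}.$$

This function is positive beyond $p_n$ and decreases strictly to $-\infty$ on $(p_{n-1},p_n)$. Consequently

$$\sigma>p_{n-1}\ \Rightarrow\ z=\sigma\text{ and }F(\sigma)=0;\qquad z\le y,\ \ p_{n-1}<y<p_n\ \Rightarrow\ F(y)\le0. \tag{4.3}$$

Fix $0<\epsilon\le1/6$. The poles are called *separated* if $(p_{i+1}-p_i)/(p_{i+1}+p_i)\ge2\epsilon$ for all $i$.

**Lemma 4.1.** Let the poles be separated, $p_n>4p_{n-1}$, and $H\ge\epsilon^{-3n}$.

(a) If $w_ip_n\ge Hw_np_{n-1}$ for all $i<n$, then $\sigma\ne2p_{n-1}$. If also $r\le n-2$, then $z>2p_{n-1}$.

(b) If $w_n\ge Hw_i$ for all $i<n$, then $\sigma\ne p_n/2$.

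(c) If $w_n/p_n\ge Hw_i/p_i$ for all $i<n$, then $\sigma>p_n/2$.

(d) If $w_i\ge Hw_n$ for all $i<n$, then $\sigma<2p_{n-1}$.

*Proof.* The expression $|x-y|/(x+y)=\tanh(\tfrac12|\log(x/y)|)$ is a metric on $(0,\infty)$. Each $\sigma_j$ is at distance less than $\epsilon$ from at most one $p_i$. If $\sigma_j\ge2p_{n-1}$, it is at distance at least $1/3$ from $p_1,\dots,p_{n-1}$. So if $r\le n-2$ or $\sigma\ge2p_{n-1}$, one of these $n-1$ poles is at distance at least $\epsilon$ from every $\sigma_j$. That is,

$$|\beta_i|\ge\epsilon^n\quad\text{for some } i<n. \tag{4.4}$$

If either conclusion of (a) fails, then $z\le2p_{n-1}$ and (4.4) holds. By (4.3), $F(2p_{n-1})\le0$, so

$$\frac{w_i\epsilon^{2n}}{2p_{n-1}}\le\frac{w_n}{p_n-2p_{n-1}}\le\frac{2w_n}{p_n}.$$

This contradicts the hypothesis, since $H>4\epsilon^{-2n}$.

If the conclusion of (d) fails, then (4.4) holds and $F(\sigma)=0$. Hence

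$$\frac{w_i\epsilon^{2n}}{\sigma}\le\frac{w_n\beta_n^2}{p_n-\sigma}\le\frac{w_n(p_n-\sigma)}{(p_n+\sigma)^2}\le\frac{w_n}{\sigma},$$

again a contradiction.

Finally, suppose $\sigma\le p_n/2$. Then $|\beta_n|\ge3^{-n}$, and (4.1) yields

$$\frac{3^{-n}w_n}{2p_n}\le\sum_{i<n}\frac{w_i}{p_i+\sigma}.$$

Thus $w_n/p_n\le2n3^n\max_{i<n}w_i/p_i$. If $\sigma=p_n/2$, it also follows that $w_n\le4n3^n\max_{i<n}w_i$. Since $H>4n3^n$, this proves (c) and (b). Q. E. D.

### 4.2. *Removal of the fastest mode*

The next lemma deletes one pole of the plant exactly, at the price of a bounded change in the other residues.

**Lemma 4.2.**

(a) If $\sigma\ge2p_{n-1}$, then $q/(s+\sigma)$ is stationary for $p_1,\dots,p_{n-1}$ with residues

$$w_i'=w_i\,\frac{(1-p_i/p_n)(1-p_i/\sigma)}{(1+p_i/\sigma)^2}.$$

(b) If $\sigma\le2p_{n-1}<z$, then $q$ is stationary for $p_1,\dots,p_{n-1}$ with residues

$$w_i'=w_i\,\frac{1-p_i/p_n}{1-p_i/z}.$$

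In both cases $w_i'/w_j'$ is within a factor $9$ of $w_i/w_j$.

*Proof.* For (a), use $\varphi(p)=(p_n-p)\varphi_1(p)$ in (2.4), with $\deg\varphi_1<r-1$. The term $i=n$ disappears, and the remaining terms give the required relation up to a common factor.

For (b), $-z$ is a zero of $g$, since it is not a zero of $q$. Put $g_1=g/(s+z)$ and $d_1=d/(s+p_n)$. The residue of $g_1/d_1$ at $-p_i$ is

$$u_i\,\frac{p_n-p_i}{z-p_i}=\frac{p_n}{z}\,\frac{w_i'\,q(-p_i)}{q(p_i)^2}.$$

Since $\deg g_1\le(n-1)-r-1$, the criterion following (2.5) applies.

The ratios $p_i/p_n$ and $p_i/z$ are at most $1/2$, and $z=\sigma$ in (a). So $w_i'/w_i$ lies in $[1/9,1]$ in case (a) and in $[1/2,2]$ in case (b). Q. E. D.

### 4.3. *Counting the crossings*

Fix numbers $\alpha_n<\dots<\alpha_1<\omega_1<\dots<\omega_n$, and let $I_k=[\alpha_k,\omega_k]$.

**Definition 4.3.** A continuous path $\theta\mapsto(\lambda,p,w,q)$ is *admissible of type $(n,r)$ with margin $H$* if at every point the $n$ poles are separated, the residues are positive, $q$ is stationary of degree $r$, and for all $1\le i<k\le n$,

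$$\begin{aligned}
&\text{(A1)}&\lambda\in[\alpha_k,\omega_k]&\ \Rightarrow\ p_k>4p_{k-1},\\
&\text{(A2)}&\lambda\in[\alpha_{k-1},\omega_k]&\ \Rightarrow\ w_ip_k\ge Hw_kp_{k-1},\\
&\text{(A3)}&\lambda\in[\alpha_k,\omega_{k-1}]&\ \Rightarrow\ w_k\ge Hw_i,\\
&\text{(A4)}&\lambda=\alpha_k&\ \Rightarrow\ w_k/p_k\ge Hw_i/p_i,\\
&\text{(A5)}&\lambda=\omega_k&\ \Rightarrow\ w_i\ge Hw_k.
\end{aligned}$$

The residues need not be functions of $\lambda$ alone. This freedom permits induction through Lemma 4.2.

**Theorem 4.4.** Let an admissible path of type $(n,r)$, $0\le r\le n$, have margin $H\ge\epsilon^{-5n}$. Then each of its crossings of $I_n$ crosses $I_1$ at least $D(n,r)$ times.

*Proof.* If $r=0$ or $r=n$, only one crossing is claimed, and $I_1\subset I_n$ supplies it. This includes $n=1$. Let $1\le r<n$ and use induction on $n$.

Parametrize the crossing by $\theta\in[0,1]$, reversing it if necessary, so that $\lambda(0)=\alpha_n$ and $\lambda(1)=\omega_n$. By (A1), $2p_{n-1}<p_n/2$ throughout. By (A4), (A5) and Lemma 4.1(c), (d), we have $\sigma>p_n/2$ at $\theta=0$ and $\sigma<2p_{n-1}$ at $\theta=1$.

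Let $\theta_2\le\theta_3$ be the first and last parameters with $\sigma=2p_{n-1}$. There is $\theta_1<\theta_2$ with $\sigma=p_n/2$. By (A3), (A2) and Lemma 4.1(b), (a),

$$\lambda(\theta_1)>\omega_{n-1},\qquad \lambda(\theta_2)<\alpha_{n-1},\qquad\lambda(\theta_3)<\alpha_{n-1}.$$

Hence each of $[0,\theta_1]$, $[\theta_1,\theta_2]$ and $[\theta_3,1]$ contains a crossing of $I_{n-1}$.

On the first two of these crossings, $\sigma\ge2p_{n-1}$. Lemma 4.2(a) converts each into an admissible path of type $(n-1,r-1)$ with the same $\lambda(\theta)$ and margin $H/9\ge\epsilon^{-5(n-1)}$. Each therefore crosses $I_1$ at least $D(n-1,r-1)$ times.

On the third crossing, $\sigma\le2p_{n-1}$. If $r=n-1$, it crosses $I_1$ at least $1=D(n-1,r)$ times. If $r\le n-2$, then (A2) and Lemma 4.1(a) give $z>2p_{n-1}$ along it. Lemma 4.2(b) converts it into an admissible path of type $(n-1,r)$ with margin $H/9$, which crosses $I_1$ at least $D(n-1,r)$ times.

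By (2.2), the three contributions add up to $D(n,r)$. Q. E. D.

## 5. EXAMPLES ATTAINING THE WORST CASE

Throughout this section $n\ge2$, $K\ge1$, $0<\delta<1/2$, and $x_+=\max(x,0)$. For a given base $L$, the variable $t$ is defined by $\lambda/(1-\lambda)=L^t$. The start vectors are assumed to satisfy

$$1/K\le b_i^0\le K,\qquad 0\le c_i^0\le K,\qquad c_i^0>0\text{ for at least }r\text{ indices}. \tag{5.1}$$

### 5.1. *Homotopies that deform $A$, $B$ and $C$*

**Theorem 5.1.** Let $L\ge\max\{(6K)^{5n+5},1/\delta\}$, and take the plant

$$A=-\operatorname{diag}\big(L^{n^2i}\big),\qquad b_i=L^{-(n+1)i},\qquad c_i=L^{n^3+ni}\qquad(1\le i\le n). \tag{5.2}$$

Let $1\le r<n$. Take any start satisfying (5.1), with $A_0=-\operatorname{diag}(p_i^0)$ and

$$1/K\le p_i^0\le K,\qquad p_{i+1}^0\ge(1+1/K)\,p_i^0. \tag{5.3}$$

Then the homotopy is positive, so Theorem 3.3 applies. Every arc in $Z$ from $\lambda=0$ to $\lambda=1$

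(1) crosses $[\delta,1-\delta]$ exactly $D(n,r)$ times;

(2) has at least $D(n,r)-1$ turning points and length at least $(1-2\delta)D(n,r)$;

(3) passes through every stationary point of $G_\lambda$, for every $\lambda\in[\delta,1-\delta]$.

*Proof.* The inequality $p_{i+1}\ge(1+1/K)p_i$ holds at both ends and hence for all $\lambda$. So the homotopy is positive, and the poles are separated with $\epsilon=1/(6K)$. Put $H=(6K)^{5n}$. Let $\alpha_k$ correspond to $t=1-n^2k$ and $\omega_k$ to $t=(n+1)k$.

Define

$$x_i=(t+n^2i)_+,\qquad y_i=ni+(t-(n+1)i)_+=\max(ni,\ t-i).$$

On $I_n$ we have $t\ge-n^3$, and therefore

$$\frac{p_i(\lambda)}{(1-\lambda)L^{x_i}},\ \ \frac{b_i(\lambda)}{(1-\lambda)L^{y_i-ni}}\in[1/K,\,3K],\qquad \frac{c_i(\lambda)}{\lambda L^{n^3+ni}}\in[1,\,3K]. \tag{5.4}$$

Thus $p_k/p_i$ is within a factor $3K^2$ of $L^{x_k-x_i}$, and $w_k/w_i$ is within a factor $9K^3$ of $L^{y_k-y_i}$. Since $L\ge27K^5H$, each of (A1)–(A5) holds if the corresponding difference of exponents is at least $1$. Let $i<k$.

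- (A1): For $t\ge1-n^2k$, we have $x_k-x_{k-1}=\min(t+n^2k,\ n^2)\ge1$.
- (A2): For $t\ge1-n^2(k-1)$, we have $x_k-x_{k-1}=n^2$, while $y_k-y_i\le n(k-i)\le n^2-n$.
- (A3): For $t\le(n+1)(k-1)$, we have $y_k=nk$. Also $ni\le nk-2$ and $t-i\le nk-n+k-2\le nk-2$. So $y_k-y_i\ge2$.
- (A4): At $t=1-n^2k$, we have $x_k-x_i=1$ and $y_k-y_i=n(k-i)\ge2$.
- (A5): At $t=(n+1)k$, we have $y_i-y_k=k-i\ge1$.

Any arc from $\lambda=0$ to $\lambda=1$ contains a crossing of $I_n$, and this crossing is admissible. By Theorem 4.4, it crosses $I_1$ at least $D(n,r)$ times. The interior of $I_1$ contains the range $|t|\le1$, and hence $[\delta,1-\delta]$. With Lemma 3.2 this gives (1) and (2). The crossings supply $D(n,r)$ distinct stationary points for each $\lambda\in[\delta,1-\delta]$, and by Theorem 2.1(b) there are no others. Q. E. D.

**Corollary 5.2.** Let $1\le r<n$. Consider all homotopies (3.1) whose target has order $n$ and simple poles. The supremum of the total variation of $\lambda$ along arcs in their zero sets is exactly $D(n,r)$.

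*Proof.* Lemma 3.2 is the upper bound. For the lower bound take $K=n$, $p_i^0=i$ and $b_i^0=c_i^0=1$ in Theorem 5.1, and let $\delta\to0$. Q. E. D.

*Remark 5.2.1.* Draw $p_i^0$, $b_i^0$ and $c_1^0,\dots,c_r^0$ independently and uniformly from $(0,1)$, sort the $p_i^0$, and set the other $c_i^0$ to zero. By Theorem 3.3, the start solution is unique and its curve is regular for $\lambda<1$ and reaches $\lambda=1$ with probability one. A union bound shows that (5.1) and (5.3) fail with probability at most $\big(2n+\binom n2\big)/K\le2n^2/K$. Outside this event the curve has properties (1)–(3) of Theorem 5.1.

*Remark 5.2.2.* With $L$ the least admissible integer, the bit size of (5.2) is polynomial in $n$, $\log K$ and $\log(1/\delta)$. The same plant serves every $r$. The bounds (5.4) survive multiplication of each entry of (5.2) by any factor in $[1,2]$, so the conclusions hold on an open set of transfer functions.

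### 5.2. *Homotopies with fixed $A$*

When the poles cannot move, a different argument is available for $r=n-1$. It uses a rescaled form of the quadratic equations of (Hanzon *et al.*, 2007).

It also uses the following description of the reflected Gray code (Knuth, 2011, Section 7.2.1.1). Join two nonempty subsets $T$ of $\{1,\dots,n\}$ by an edge of the *first kind* if they differ only in the element $1$. Join them by an edge of the *second kind* if they differ only in the element $\min T+1$. The resulting graph is a single path from $\{n\}$ to $\{1\}$. Its $2^n-2$ edges alternate in kind, beginning with the first.

**Theorem 5.3.** Let $r=n-1$ and $L\ge\max\{(6K)^{12},\delta^{-2}\}$. Take

$$A_0=A=-\operatorname{diag}(L^{2i}),\qquad b_1=L^{-n},\quad b_i=L^{2i-2}\ \ (i\ge2),\qquad c_i=L^{3n-i}.$$

For every start satisfying (5.1), the homotopy is positive and conclusions (1)–(3) of Theorem 5.1 hold, with $D(n,n-1)=2^n-1$.

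*Proof.* Positivity is immediate. Consider a point of $Z$ with $0<\lambda<1$. Here $g$ is a nonzero constant, and (2.5) gives $w_i\beta_i=g\,q(p_i)/d'(-p_i)\ne0$. Put

$$v_i=\frac{w_i\beta_i^2}{\sqrt{p_i}}>0,\qquad m_i=\sum_{j\ne i}\frac{2\sqrt{p_ip_j}}{p_i+p_j}\,v_j,\qquad \tilde w_i=\frac{w_i}{\sqrt{p_i}}\prod_{j\ne i}\Big(\frac{p_j-p_i}{p_j+p_i}\Big)^2 .$$

Evaluating (4.2) at $s=p_i$, multiplying by $2\sqrt{p_i}$ and squaring yields

$$(v_i+m_i)^2=\tilde w_iv_i. \tag{5.5}$$

The coefficient of $v_j$ in $m_i$ lies between $L^{-|i-j|}$ and $2L^{-|i-j|}$. The product in $\tilde w_i$ lies in $[1/2,1]$.

Restrict the arc to a crossing of $-2(n-1)\le t\le n$, and define

$$h_1=-t,\qquad h_i=(-t-2(i-1))_+\quad(i\ge2).$$

Substitution of the data gives $\tilde w_i/(\lambda^2L^{3n-2+h_i})\in[1/(2K),4K^2]$. So $\tilde w_i/\tilde w_j$ is within a factor $8K^3$ of $L^{h_i-h_j}$.

Let $T=\{i:v_i\ge m_i\}$, and call $j$ *tied* if $v_j=m_j$. If $i\in T$ and $j\ne i$, then (5.5) gives

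$$\tilde w_j\ge4m_j\ge4L^{-|i-j|}v_i\ge L^{-|i-j|}\tilde w_i.$$

Since $L^{1/4}\ge216K^3$, it follows that

$$i\in T\ \Rightarrow\ h_i-h_j\le|i-j|+\tfrac14\quad\text{for all }j. \tag{5.6}$$

Next fix $j$, and choose $i$ to maximize $(6/L)^{|i-j|}v_i$. Then $v_l\le(L/6)^{|l-i|}v_i$ for all $l$, so

$$m_i\le2v_i\sum_{l\ne i}6^{-|l-i|}\le\tfrac45v_i.$$

Thus $i$ belongs to $T$ and is not tied; in particular $T\ne\emptyset$. If $j$ is tied, then $i\ne j$ and $\tilde w_j=4v_j\le4(6/L)^{|i-j|}v_i\le4(6/L)^{|i-j|}\tilde w_i$. Therefore

$$j\text{ tied}\ \Rightarrow\ h_i-h_j\ge\tfrac34|i-j|\quad\text{for some }i\in T,\ i\ne j. \tag{5.7}$$

Suppose $j$ is tied. If $t\ge0$, then $h_1\le0=h_2=\dots=h_n$, so (5.7) forces $j=1$ and $t\ge3/4$.

If $t\le0$, then $h_1\ge\dots\ge h_n\ge0$. With $k=\min T$, the index in (5.7) satisfies $k\le i<j$. By (5.6), $\min(h_k,2)=h_k-h_{k+1}\le5/4$. Hence $h_k\le5/4$ and $h_{k+1}=\dots=h_n=0$. Now (5.7) forces $i=k$, $j=k+1$ and $-t\ge h_k\ge3/4$.

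So at most one index is tied at any point. Away from ties $T$ is locally constant. Near a tie it can take only the two values at the ends of one Gray code edge. An edge of the first kind requires $t\ge3/4$, and an edge of the second kind requires $t\le-3/4$.

At $t=-2(n-1)$ we have $h_i-h_{i+1}=2$ for all $i<n$, so (5.6) gives $T=\{n\}$. At $t=n$ we have $h_i-h_1=n$ for all $i>1$, so $T=\{1\}$. For each edge of the Gray code, take the infimum of the parameters at which $T$ lies beyond that edge. These $2^n-2$ parameters occur in the order of the edges, and each is a tie of the corresponding kind.

The arc therefore crosses the range $|t|\le3/4$ at least $2^n-1$ times. That range contains $[\delta,1-\delta]$ in its interior, and the proof ends as for Theorem 5.1. Q. E. D.

## 6. CONCLUSIONS

For SISO plants with simple poles, the worst case total variation of $\lambda$ along a zero curve of the linear plant homotopy equals $D(n,r)$, the generic number of complex critical points. Explicit relaxation systems attain $D(n,r)$ crossings for all positive diagonal starts with separated poles in a prescribed box. In these examples the zero set is bounded, the curve is regular with probability one, the canonical forms exist throughout, and the start solution can be unique. Those properties therefore cannot guarantee that the curve meets fewer stationary points than a full enumeration.

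The examples use widely separated time scales and describe the worst case only. The sharp bound for fixed $A$ and $r<n-1$ is not determined here. Neither is the worst case for the pseudogramian homotopies or for starts obtained by balancing the plant.
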